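# Deterministic Coresets for Products of Stochastic Matrices with Applications to Massively Parallel PageRank

Claude

*Autonomous unpublished manuscript*

**Abstract.** PageRank is usually computed by repeatedly multiplying a vector by a sparse stochastic matrix. On a cluster, each multiplication costs a round of communication, and a graph of $n$ nodes needs $\Theta(\log n)$ of them. Repeated squaring saves rounds but destroys sparsity. The fastest previous method we know of that keeps sparsity on directed graphs is randomized and takes $\tilde O((\log\log n)^2)$ rounds.

We give a deterministic algorithm that takes $O(\log\log n)$ rounds. It computes the personalized PageRank of any weighted directed graph to inverse-polynomial $\ell_1$ error, provided the restart probability is at least $1/\mathrm{polylog}(n)$. For any fixed $\gamma,\delta>0$ it uses $n^\delta$ words per machine and $O(m^{1+\gamma})$ words in total, where $m$ counts nodes and edges. The number of rounds is optimal under the one-versus-two-cycles conjecture. More generally, we apply any product of $L\le\mathrm{polylog}(n)$ sparse stochastic matrices to a vector in $O(\log L)$ rounds. The main tool is a coreset of paths whose size at each node can be chosen before the distribution of the walk is known.

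**Keywords:** PageRank · Coresets · Derandomization · Massively parallel computation

## 1 Introduction

**Matrix notation.** Vectors are rows, $[D]=\{0,\dots,D-1\}$, and logarithms are binary. Inequalities and absolute values are entrywise. The restriction of a vector $f$ to a set $H$ is $f_H$, extended by zeros when convenient. For a matrix $C$, we write $\|C\|_2$ for the spectral norm and $\|C\|$ for the largest $\ell_1$ norm of a row. Thus $\|fC\|_1\le\|f\|_1\|C\|$.

**Stochastic matrix.** A non-negative matrix is *stochastic* if every row sums to 1, and *substochastic* if every row sums to at most 1. The transition matrix $P$ of a weighted directed graph has row sums 1, except for a zero row at each node without outgoing edges. We write $n$ for the number of nodes and $m$ for the number of nodes plus edges.

**Problem setup.** We are given $P$, a restart probability $\alpha\in(0,1)$ and a personalization distribution $s$. A surfer jumps to a node drawn from $s$ with probability $\alpha$, or whenever there is no edge to follow, and otherwise moves according to $P$. The *PageRank vector* $\pi$ is the stable state of this process. It equals

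$$s\sum_{t\ge0}\big((1-\alpha)P\big)^t \tag{1}$$

scaled to have sum 1. Input numbers are rationals of $O(\log n)$ bits.

**Parallel model.** We use the massively parallel computation model [11] with strongly sublinear memory. The input is spread over machines that hold $n^\delta$ words each, for a fixed $\delta\in(0,1)$. In a *round*, every machine computes locally and then sends and receives as much as it can store. The goal is to use few rounds while keeping the total memory close to $m$.

**Our result.** Lang, Baykal, Abu Samra, Tannous, Feldman and Rus [14] sought a PageRank algorithm that is deterministic, parallel, and able to exploit sparsity. Their coreset algorithm makes $O(1/\varepsilon^2)$ consecutive greedy choices and guarantees a residual of $\varepsilon$ in $\ell_2$. We obtain the same three properties, with a guarantee on the distance to $\pi$ itself and with far fewer consecutive steps.

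Fix any $\gamma,\delta,c>0$. For $\alpha\ge1/\mathrm{polylog}(n)$, we compute $\pi$ to $\ell_1$ error $n^{-c}$, deterministically, in $O(\log\log n)$ rounds and $O(m^{1+\gamma})$ total memory (Theorem 2). Nothing is assumed about degrees or reversibility. When $s$ is uniform, every rank is at least $\alpha/n$, so all ranks are obtained to inverse-polynomial relative error.

This follows from an exponential speedup of the power method. Given substochastic matrices $P_1,\dots,P_L$ of total size $N$, with $L\le\mathrm{polylog}(N)$, we compute all the vectors $sP_1\cdots P_t$ in $O(\log L)$ rounds and $O(N^{1+\gamma})$ memory (Theorem 1). Both theorems cover a wider range of $\alpha$ and $L$ with a somewhat larger round bound.

Conversely, even for constant $\alpha$, reaching error $n^{-4}$ in $o(\log\log n)$ rounds would refute the one-versus-two-cycles conjecture (Theorem 3). Our hidden constants depend on $\gamma,\delta,c$ and are large; we make no claim about practical performance.

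**Our techniques.** As in the approximate Carathéodory problem, we replace a distribution by the average of a small multiset. Each row of $P^{2^j}$ is represented by a list of paths, which we call its coreset. Longer paths are obtained by linking shorter ones. We show that the coresets are accurate if they are *balanced*, meaning that no node receives far more paths than it sends.

The natural list sizes that ensure balance are the visit probabilities of the walk, which are what we want to compute. We break this circle in three steps.

1. We link paths by a fixed hash function, so that a path depends only on the list sizes at its own nodes. For short walks we can then try every sequence of sizes along a path. This gives one sparse matrix $Y$ that dominates the coresets for *all* choices of sizes within a given budget.
2. We take the sizes from a heavily damped PageRank vector of $Y$. The resulting coresets are automatically balanced. The heavy damping makes this auxiliary walk exponentially shorter than the original one.
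3. Some nodes may exceed their budget. A maximum principle shows that the worst shortfall of the budget shrinks by a polynomial factor in each attempt, so a constant number of attempts suffices.

**Related work.** The power method takes $O(\alpha^{-1}\log n)$ rounds. We know of no earlier deterministic algorithm for general directed graphs that takes $o(\log n)$ rounds with our memory bounds. Sequentially, PageRank can be computed deterministically in almost-linear time [12], using a reduction to Eulerian graphs from [4].

Randomized parallel algorithms join short random walks into long ones [3]. The closest result is due to Łącki, Mitrović, Onak and Sankowski [13]. For constant $\alpha$, their randomized algorithms take $O(\log\log n)$ rounds on undirected graphs and $\tilde O((\log\log n)^2)$ rounds on directed graphs. For constant relative error their total memory is $m^{1+o(1)}$, which is less than ours, but it grows polynomially with the inverse error. They also prove a conditional lower bound for sampling walks, and Theorem 3 adapts that contraction argument. Kapralov, Lattanzi, Nouri and Tardos [10] grow per-node sample budgets geometrically in a randomized algorithm for walks from given roots. Our third step is a deterministic relative of their idea.

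Several ingredients come from space-bounded derandomization. Linking through expanders is derandomized squaring [9, 18]. Raz and Reingold [16] tune extractors using estimates of state probabilities. Richardson iteration was used to raise the accuracy of derandomized walks in [1], and approximate inverses built by sparse squaring appear in [15]. The new step here is the self-consistent choice of sizes through $Y$.

## 2 Preliminaries

**Definition 1 (Chain).** A *chain of depth $L$* is a substochastic matrix $A$ on a node set $V=V_0\sqcup\dots\sqcup V_L$ whose non-zero entries, called edges, all lead from a layer to the next one. Let $\deg(v)$ count the edges entering or leaving $v$. The *size* of the chain is $\sum_v(1+\deg(v))$. Put
$$G=(I-A)^{-1}=I+A+\dots+A^L .$$
To *evaluate* a chain of size at most $N$ on a real vector $f$ is to compute $fG$ with $\ell_1$ error at most $N^{-c}\|f\|_1$, for a prescribed constant $c$.

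**Definition 2 (Circuit).** A *circuit of depth $r$* is a product $C_1\cdots C_r$ of real rectangular matrices with $\|C_i\|\le3$. Its size is the total number of rows, columns and non-zero entries of the factors. To evaluate it on $f$ is to compute $fC_1\cdots C_r$ with error as above.

Using block matrices, a circuit can carry several vectors, copy them and add them.

**Fact 1 ([6, 7]).** Sorting and prefix sums on $N^{O(1)}$ items take $O(1)$ rounds deterministically, with $N^\delta$ words per machine and linear total memory.

Hence table look-ups, duplication of records and sparse vector–matrix products also take $O(1)$ rounds. A circuit of depth $r$ can be evaluated *directly* in $O(r)$ rounds.

We store numbers to $O(\log N)$ bits. Chains, and circuits of depth $O(\log N)$, amplify rounding errors only polynomially. We therefore include rounding in the evaluation error.

**Lemma 1.** *Evaluating a circuit of size at most $N$ and depth $r\le\sqrt{\log N}$ reduces in $O(1)$ rounds to evaluating a chain of size $O(N)$ and depth $r$.*

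*Proof.* Give every index in every layer a positive and a negative copy. An entry $C_i(u,v)$ yields two edges of weight $|C_i(u,v)|/3$. They preserve the sign of the copy if the entry is positive, and reverse it otherwise. Place $f$ on the positive copies of the first layer. The answer is $3^r$ times the difference between the two copies of the last layer. Since $3^r=N^{o(1)}$, it suffices to increase $c$ by one. ∎

For a vector $K\ge1$, let $\|f\|_K^2=\sum_vf(v)^2/K(v)$, and let $\|E\|_K$ be the corresponding operator norm of $f\mapsto fE$. Note that
$$\|f\|_K\le\|f\|_1\le\|K\|_1^{1/2}\|f\|_K. \tag{2}$$

**Lemma 2 (Schur test).** *If $E\ge0$, $\|E\|\le a$ and $KE\le a'K$, then $\|E\|_K\le\sqrt{aa'}$.*

*Proof.* By Cauchy–Schwarz, $(fE)(u)^2\le a'K(u)\sum_v f(v)^2E(v,u)/K(v)$. Divide by $K(u)$ and sum over $u$. ∎

We use three explicit constructions. In each, one machine can compute any requested element or neighbour.

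**Fact 2.**

(a) [8, Theorem 3.3] Let $q$ be a power of two and let $d,g,r$ be positive integers. There is a bipartite graph from $\mathbb F_q^{d}$ to $\mathbb F_q^{r+1}$ in which each left vertex has $q$ distinct neighbours, and each set $S$ of at most $g^r$ left vertices has at least $(q-dgr)|S|$ neighbours.

(b) [2] For every $t$ and $\lambda\in(0,1)$ there is a multiset in $\mathbb F_2^t$ on which every non-trivial character has average at most $\lambda$ in absolute value. Its size is a power of two and is $O(t^2/\lambda^2)$.

(c) [5] For every $\lambda\in(0,1/2)$ there is a degree $D=\lambda^{-O(1)}$ with the following property. For every $\mu$ there is a $D$-regular multigraph on $[\mu]$ whose transition matrix is within $\lambda$ of the uniform one in spectral norm. (Take a power of a constant-degree expander with loops.)

**Parameters.** Fix constants $\gamma\le1/10$ and $c\ge3$, and assume that $N$ is large. For chains of size at most $N$ and depth $1\le L\le2^{(\log N)^{1/10}}$, set
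$$h=\lceil\log(L+1)\rceil,\quad \eta=\frac{\gamma}{C_0h},\quad k=\Big\lceil\frac{4(c+2)}{\eta^2}\Big\rceil,\quad \Lambda=N^\gamma,\quad \Gamma=\Lambda^{1/(10hk)} .$$
Here $C_0$ is a sufficiently large absolute constant. Let $\varepsilon$ be the power of two in $(N^{-\eta^2}/2,\,N^{-\eta^2}]$. Then $k=O(h^2)$ and $\log\Gamma=\Theta(\log N/h^3)$. Moreover,
$$6\le\Gamma\le N^\eta,\qquad (6\Gamma)^{2h}\le\Gamma^{4h}\le\varepsilon^{-1/4},\qquad \varepsilon^{k/4}\le N^{-c-2}. \tag{3}$$

A *name* is a string of $d=5\lceil\log N\rceil$ bits. We identify a map $X:\{\text{names}\}\times[D]\to[\mu]$ with the stochastic matrix obtained by choosing its second argument uniformly. We write $J$ for a matrix with $\mu$ columns and all entries $1/\mu$.

**Lemma 3.** *There is a power of two $D$, with $2/\varepsilon\le D\le N^{C_0\eta}$, such that for every power of two $\mu\le N^3$ there is an explicit map $X_\mu:\{\text{names}\}\times[D]\to[\mu]$ with the following property. Restricted to any set $S$ of at most $\Gamma\mu$ names,*
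$$X_\mu=(1-\varepsilon)X'+\varepsilon X'',\qquad X',X''\text{ stochastic},\qquad \|X'-J\|_2\le\varepsilon . \tag{4}$$

*Proof.* Let $g=\lceil N^\eta\rceil$, and let $r$ be least with $g^r\ge\Gamma\mu$. Then $r\le5/\eta$ and $g^r\le g\Gamma\mu$. Let $q$ be the least power of two that is at least $dgr/\varepsilon$. For large $N$ we have $q/g\le N^{2\eta^2}$. Hence $\mu'=q^{r+1}=q\,g^r(q/g)^r$ satisfies
$$\mu\le\mu'\le\mu N^{O(\eta)} .$$

The map has three stages.

1. Regard the name as a left vertex in Fact 2(a) and choose one of its $q$ neighbours, a string of $\log\mu'$ bits.
2. Add an element of the multiset of Fact 2(b), with $\lambda=\varepsilon\sqrt{\mu/\mu'}$.
3. Keep the first $\log\mu$ bits.

The number of choices is a power of two between $2/\varepsilon$ and $N^{O(\eta)}$, with an absolute constant in the exponent. By repeating choices we make it the same number $D$ for all $\mu$.

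Let $T_1,T_2,T_3$ be the matrices of the three stages, with $T_1$ restricted to $S$. Every $S'\subseteq S$ has at least $(1-\varepsilon)q|S'|$ neighbours, and $(1-\varepsilon)q$ is an integer. By Hall's theorem, the names in $S$ can be assigned disjoint sets of $(1-\varepsilon)q$ neighbours each. So $T_1=(1-\varepsilon)T_1'+\varepsilon T_1''$, where both matrices are stochastic and the rows of $T_1'$ have disjoint supports. In particular $\|T_1'\|_2\le1$.

The matrix $T_2$ is diagonal in the Fourier basis, so it is within $\lambda$ of the uniform matrix. Also $\|T_3\|_2=\sqrt{\mu'/\mu}$. Thus $X'=T_1'T_2T_3$ and $X''=T_1''T_2T_3$ satisfy (4). ∎

The decomposition (4) depends on $S$ and is used only in the analysis. The map itself does not depend on $S$.

**Outline of presentation.** Section 3 builds the coresets (Algorithm 1) and proves that balanced coresets are accurate (Lemma 6). It then finds balanced sizes for short chains (Algorithm 2 and Lemma 8). Section 4 counts rounds and treats longer chains and PageRank. Section 5 proves the lower bound.

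## 3 Algorithm

Algorithm 1 builds a list $S_j(v)$ of $K(v)D^{j+1}$ entries for each node $v\in H$ and each level $j\in[h]$. An entry is either blank or a path of $2^j$ edges that starts at $v$ and stays in $H$.

> **Algorithm 1.** Input: a chain $A$, a set $H\subseteq V$, positive integers $K(v)$ for $v\in H$ with $\|K\|_1\le N^2$, and a linking rule.
>
> 1. For each $v\in H$, go through its edges $(v,u)$ in increasing order of $u$ and write each one $\lfloor K(v)D\,A(v,u)\rfloor$ times into $S_0(v)$. Fill the remaining positions with blanks. Then blank the edges with $u\notin H$.
> 2. For $j=0,\dots,h-2$, do the following for all $v\in H$, all positions $i$ of $S_j(v)$ and all $a\in[D]$.
>    - If entry $i$ ends at $u$, let the linking rule select a position $i'$ of $S_j(u)$.
>    - Make entry $iD+a$ of $S_{j+1}(v)$ the concatenation of these two entries. If either is blank, make it blank.
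> 3. Output $Q_0,\dots,Q_{h-1}$, where $Q_j(v,u)$ is the fraction of the entries of $S_j(v)$ that end at $u$.

We use two linking rules. In both, $\mu=K(u)D^{j+1}$ is the length of $S_j(u)$.

- **Hashed rule.** All sizes $K(v)$ are powers of two, $D$ is as in Lemma 3, and $i'=X_\mu((v,i),a)$.
- **Ranked rule.** Number the level-$j$ entries that end at $u$ by $0,1,\dots$. Then $i'$ is the $a$-th neighbour of this number in the graph on $[\mu]$ from Fact 2(c), with $\lambda=\varepsilon$. By repeating edges, we may again assume $2/\varepsilon\le D\le N^{C_0\eta}$.

In both cases $D^h\le N^\gamma$. Only the two ends and the position of each entry need to be stored. By Fact 1, the algorithm takes $O(h)$ rounds and $O(N+\|K\|_1N^\gamma)$ memory. Observe that
$$\#\{\text{level-}j\text{ entries that end at }u\}=(KQ_j)(u)\,D^{j+1}. \tag{5}$$

The next two lemmas give the useful property of each rule.

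**Lemma 4.** *If $H=V$ and $KA\le K$, then the ranked rule is well defined and $KQ_j\le K$ for all $j$.*

*Proof.* We have $Q_0\le A$. Suppose that $KQ_j\le K$. By (5), at most $\mu$ entries end at $u$, so their numbers lie in $[\mu]$. The expander is $D$-regular, so every level-$j$ entry is selected at most $D$ times. Hence the number of entries that end at any node grows by a factor of at most $D$. By (5), $KQ_{j+1}\le K$. ∎

**Lemma 5 (Locality).** *Use the hashed rule, and suppose that entry $i$ of $S_j(v)$ is a path $\omega$ on input $(H,K)$. Let $(H',K')$ be another input such that $H'$ contains the nodes of $\omega$ and $K'=K$ on them. Then entry $i$ of $S_j(v)$ is also $\omega$ on input $(H',K')$.*

*Proof.* At level 0, the positions of an edge out of $v$ depend only on $K(v)$. At a higher level, the first half of $\omega$ keeps its position by induction, and hence keeps its name. It ends at a node $u$ of $\omega$, so the same map $X_\mu$ is applied and the same position of $S_{j-1}(u)$ is selected. By induction, that position still holds the second half of $\omega$. ∎

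Let $B$ be the restriction of $A$ to $H\times H$, and let $G_B=(I-B)^{-1}$.

**Definition 3 (Balance).** The output of Algorithm 1 is *balanced* if, on $H$, we have $\deg\le2K$, $KB\le\Gamma K$, and $KQ_j\le\Gamma K$ for every $j\in[h]$.

This condition involves only the coresets and a single step of the chain. Nevertheless, it controls all steps of the chain inside $H$.

**Lemma 6.** *Suppose that the output is balanced, under either rule. Define*
$$F=(I+Q_0)\cdots(I+Q_{h-1}),\qquad R=I-F(I-B),\qquad \widehat G=\sum_{i=0}^{k-1}R^iF .$$

*(a) We have $\|\widehat G-G_B\|\le N^{-c}$.*

*(b) We have $KG_B\le\frac{\Lambda}{2\Gamma}K$.*

*(c) The matrix $\widehat G$ is a circuit of depth $O(h^3)$ and size $O\big(h^3(N+\|K\|_1N^\gamma)\big)$.*

*Proof.* By Lemma 2, $\|B\|_K$ and all $\|Q_j\|_K$ are at most $\sqrt\Gamma$. The matrix $B-Q_0$ lies between $0$ and $B$. Its row $v$ sums to at most $\deg(v)/(K(v)D)\le\varepsilon$. So $\|B-Q_0\|_K\le\sqrt{\varepsilon\Gamma}$.

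*One level.* Write $Q_{j+1}=UXZ$, with the following factors.

- $U$ spreads the value at $v$ evenly over $S_j(v)$ and discards the blanks.
- $X$ is block diagonal. Its block for $u$ links the entries that end at $u$ to the positions of $S_j(u)$.
- $Z$ adds the values of the non-blank level-$j$ entries at their endpoints.

We have $\|fU\|_2\le D^{-(j+1)/2}\|f\|_K$. By (5) and balance, at most $\Gamma K(u)D^{j+1}$ entries end at $u$. Cauchy–Schwarz therefore gives $\|\phi Z\|_K\le\sqrt\Gamma D^{(j+1)/2}\|\phi\|_2$ for every vector $\phi$.

The same count shows that each block of $X$ has at most $\Gamma\mu$ rows. So each block has a decomposition (4); for the ranked rule, take $X'=X''=X$. Replacing every block of $X$ by $J$ turns $UXZ$ into $Q_j^2$. Hence
$$\|UX'Z-Q_j^2\|_K\le\varepsilon\sqrt\Gamma .$$
The matrix $\varepsilon UX''Z$ lies between $0$ and $Q_{j+1}$ and has row sums at most $\varepsilon$. By Lemma 2, its norm is at most $\sqrt{\varepsilon\Gamma}$. Together with $\|\varepsilon Q_j^2\|_K\le\varepsilon\Gamma$, this gives
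$$\|Q_{j+1}-Q_j^2\|_K\le\varepsilon\sqrt\Gamma+\sqrt{\varepsilon\Gamma}+\varepsilon\Gamma\le3\Gamma\sqrt\varepsilon .$$

*All levels.* Let $e_j=\|Q_j-B^{2^j}\|_K$. As long as $e_j\le1$,
$$e_{j+1}\le3\Gamma\sqrt\varepsilon+e_j(2\sqrt\Gamma+e_j)\le3\Gamma(\sqrt\varepsilon+e_j).$$
Induction and (3) give $e_j\le(6\Gamma)^{j+1}\sqrt\varepsilon\le1$ for all $j\in[h]$.

Since $B^{2^h}=0$, we have $G_B=\prod_{j\in[h]}(I+B^{2^j})$. Each factor of this product and of $F$ has norm at most $3\Gamma$, and so does $I-B$. Now $R=(G_B-F)(I-B)$. Exchanging one factor at a time gives
$$\|R\|_K\le h(3\Gamma)^h(6\Gamma)^h\sqrt\varepsilon\le(6\Gamma)^{2h}\sqrt\varepsilon\le\varepsilon^{1/4}.$$

*Part (a).* Iterating the identity $G_B=F+RG_B$ gives $G_B-\widehat G=R^kG_B$. By (2) and (3), $\|R^kG_B\|\le N\varepsilon^{k/4}(L+1)\le N^{-c}$.

*Part (b).* Balance gives $KF\le\Gamma^{2h}K$. Since $|R|\le I+F(I+B)$, it also gives $K|R|\le\Gamma^{5h}K$. Hence $K\widehat G\le k\Gamma^{5hk}K$. By (a), every entry of $K(G_B-\widehat G)$ is at most 1. Therefore
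$$KG_B\le(k+1)\Gamma^{5hk}K\le\Gamma^{6hk}K\le\frac{\Lambda}{2\Gamma}K .$$

*Part (c).* Start with $y=0$ and $\rho=f$, and repeat the following $k$ times. Copy $\rho$ and multiply the copy by the $h$ factors of $F$, obtaining $z$. Then set $y\leftarrow y+z$ and $\rho\leftarrow\rho-z+zB$. At the end $y=f\widehat G$. Every step has absolute row sums at most 3, and the depth is $O(hk)$. ∎

We now find balanced sizes. For the rest of this section, assume that $L\le\sqrt{\log N}$.

A *budget* is a vector $\beta\ge1$ on $V$ with $\|\beta\|_1\le5N^{1+2\gamma}$. A *profile* is a sequence $\kappa=(\kappa_0,\dots,\kappa_L)$ of powers of two between 1 and $N^2$. The number of profiles is
$$W=2^{O(\sqrt{\log N}\,\log\log N)}.$$
For each profile, run Algorithm 1 with the hashed rule. Give size $\kappa_t$ to every node of layer $t$, and keep only the nodes $v\in V_t$ with $\kappa_t\le\beta(v)$. Call the output $Q_j^\kappa$, extend it by zeros to $V\times V$, and put
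$$Y_\beta=A+\sum_\kappa\sum_{j\in[h]}Q^\kappa_j .$$

The runs are independent of each other. So $Y_\beta$ is built in $O(h)$ rounds and $N^{1+3\gamma+o(1)}$ memory. Here $h=O(\log\log N)$, so $\log\Gamma=\Omega(\log N/(\log\log N)^3)$. Consequently
$$\|Y_\beta\|\le1+hW\le\sqrt\Gamma/4. \tag{6}$$

> **Algorithm 2.** Input: a chain $A$ of size at most $N$ and depth $L\le\sqrt{\log N}$, and a vector $f$ with $\|f\|_1\le N$.
>
> 1. Set $b\leftarrow1+\deg+|f|$ and $\beta\leftarrow b$.
> 2. Repeat Lines 3–6 exactly $\lceil2/\gamma\rceil+2$ times.
> 3. &emsp;Build $Y=Y_\beta$.
> 4. &emsp;Compute $w\ge b$ within $\ell_1$ distance $1/N$ of $w^*=b\,(I-4Y/\Gamma)^{-1}$.
> 5. &emsp;Set $H\leftarrow\{v:w(v)\le\beta(v)\}$, and $K(v)\leftarrow2^{\lfloor\log w(v)\rfloor}$ for $v\in H$.
> 6. &emsp;Set $\beta\leftarrow\Lambda^2w$.
> 7. Run Algorithm 1 on the last pair $(H,K)$ with the hashed rule.
> 8. Evaluate $\widehat G$ on $f_H$, and output the result $y$.

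**Lemma 7.** *In every iteration, $\|w\|_1\le5N$ and $wA\le wY\le(\Gamma/2)w$. Moreover, the hashed rule gives a balanced output on $(H,K)$.*

*Proof.* By (6), $\|4Y/\Gamma\|\le\Gamma^{-1/2}\le1/2$. Since $\|b\|_1\le2N$, we get $\|w^*\|_1\le4N$ and $\|w\|_1\le5N$. In particular, Line 6 produces a valid budget.

From $w^*=b+4w^*Y/\Gamma$ we get $w^*Y\le(\Gamma/4)w^*$. As $w\ge1$,
$$wY\le\frac\Gamma4\Big(w+\frac1N\Big)+\frac{\|Y\|}N\le\frac\Gamma2w .$$

Let $Q_j$ be the output on $(H,K)$, and consider a non-blank entry. Its path meets each layer at most once, so some profile $\kappa$ agrees with $K$ along the path. On $H$ we have $K\le w\le\beta$, so the run for $\kappa$ keeps all nodes of the path. By Lemma 5, that run contains the same path at the same position, in a list of the same length. Summing over entries gives $Q_j\le\sum_\kappa Q_j^\kappa\le Y$.

Finally, $K\le w<2K$ on $H$. Hence $KQ_j$ and $KB$ are both at most $(wY)_H\le\Gamma K$, and $\deg\le b\le2K$ on $H$. ∎

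**Lemma 8.** *The output of Algorithm 2 satisfies $\|f-y(I-A)\|_1\le N^{1-\gamma/2}$.*

*Proof.* Let $x=bG$, so that $x=b+xA$. Suppose that an iteration starts with $\beta\ge\sigma x$ for some $\sigma\in(0,1]$. We claim that
$$\sigma x\le\Lambda w. \tag{7}$$
Outside $H$ we even have $\sigma x\le\beta<w$. On $H$, the equation for $x$ gives
$$x_H=\big(b+x_{V\setminus H}A\big)_H\,G_B .$$
By Lemma 7,
$$\sigma\big(b+x_{V\setminus H}A\big)_H\le(w+wA)_H\le2\Gamma K .$$
Lemmas 7 and 6(b) now give $\sigma x_H\le2\Gamma KG_B\le\Lambda K\le\Lambda w_H$. This proves (7).

By (7), the next budget satisfies $\beta\ge\Lambda\sigma x$. Initially $\beta\ge1\ge N^{-2}x$, because $\|x\|_1\le2N(L+1)$. After $\lceil2/\gamma\rceil$ iterations we therefore have $\beta\ge x$, and the last iteration starts with $\beta\ge\Lambda x$. In that iteration, every node outside $H$ satisfies $x(v)<w(v)/\Lambda$.

Let $y^*=f_HG_B$, and note that $|y^*|\le x$. The residual $f-y^*(I-A)$ vanishes on $H$. Outside $H$ it equals $f+y^*A$, whose absolute value is at most $b+xA=x$. Its $\ell_1$ norm is thus at most $\|w\|_1/\Lambda\le5N^{1-\gamma}$. By Lemma 6(a), $\|y-y^*\|_1\le1$, so replacing $y^*$ by $y$ adds at most 2. ∎

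## 4 Parallel Runtime

Algorithm 2 evaluates circuits in Lines 4 and 8. These are exponentially shallower than the input chain, but evaluating them directly would still cost $O(\log^3L)$ rounds. A second application of the algorithm removes this cost.

**Lemma 9.** *For every fixed $\gamma>0$, a chain of size at most $N$ and depth $L\le\sqrt{\log N}$ can be evaluated deterministically in $O(\log(L+1))$ rounds and $O(N^{1+\gamma})$ memory. The same holds for circuits.*

*Proof.* For Line 4, truncate the series $w^*=\sum_ib(4Y/\Gamma)^i$. By (6), $O(\log N/\log\Gamma)=O(h^3)$ terms suffice. The truncated sum is a circuit of depth $O(h^3)$. We evaluate it and take the entrywise maximum with $b$, which cannot increase the error since $w^*\ge b$. Line 8 is a circuit of depth $O(h^3)$ by Lemma 6(c). Both circuits have size at most $N^{1+4\gamma}$.

Scale $f$ so that $N/2<\|f\|_1\le N$. By Lemma 8, one run of Algorithm 2 leaves a residual of norm at most $2N^{-\gamma/2}\|f\|_1$. Rescale the residual, run the algorithm on it, and continue in this way. After $O(1)$ runs, the accumulated output $y$ has residual at most $N^{-c-1}\|f\|_1$. Since
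$$fG-y=\big(f-y(I-A)\big)G\qquad\text{and}\qquad\|G\|\le L+1,$$
this evaluates the chain.

Thus a chain of depth $L$ costs $O(h)$ rounds, plus $O(1)$ evaluations of circuits of depth $O(h^3)$. Convert these circuits to chains by Lemma 1. Their depth is $O((\log\log N)^3)$, so the same reduction applies to them. What remains is $O(1)$ circuits of depth $O(\log^3(h+1))=O(h)$, which we evaluate directly.

The total is $O(h)$ rounds and $N^{1+O(\gamma)}$ memory, and $\gamma$ can be rescaled. The statement for circuits follows from Lemma 1. ∎

For longer chains there are too many profiles. However, once the visit probabilities inside short blocks are known, the ranked rule compresses those blocks without any enumeration. This gives the main theorem.

**Theorem 1.** *Fix $\gamma,\delta,c>0$. Let $P_1,\dots,P_L$ be substochastic matrices with at most $N$ rows, columns and non-zero entries in total, where $2\le L\le2^{(\log N)^{1/10}}$. Let $s$ be a distribution, and let all input numbers have $O(\log N)$ bits. A deterministic algorithm computes the vectors $sP_1\cdots P_t$, for all $t\le L$, with total $\ell_1$ error $N^{-c}$ in*
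$$O\Big(\log L+\frac{\log^2L}{\log\log N}\Big)$$
*rounds. It uses $N^\delta$ words per machine and $O(N^{1+\gamma})$ words in total. For $L\le\mathrm{polylog}(N)$, the number of rounds is $O(\log L)$.*

*Proof.* Let $A$ be the chain that has $P_t$ between layers $t-1$ and $t$. We must evaluate it on $s$, placed on layer 0. After doubling $N$, its size is at most $N$. By Lemma 9 we may assume that $L>\sqrt{\log N}$.

Obtain $A_\ell$ from $A$ by deleting the edges that enter a layer whose index is divisible by $\ell$. Put $G_\ell=(I-A_\ell)^{-1}$. Then $G_1=I$, and $G_\ell=G$ for $\ell>L$.

Let $b=2(1+\deg)$, with degrees taken in $A$, and let $p=\lceil(\log N)^{1/10}\rceil$. We run one stage for each of $\ell=1,p,p^2,\dots$ up to $L$. A stage starts with a vector $y$ within $\ell_1$ distance $1/2$ of $x=bG_\ell$. It produces such a vector for $bG_{p\ell}$.

*Compressing the blocks.* Set $K=\lceil y+1/2\rceil$, so that $x\le K\le x+2$. Each column of $A_\ell$ sums to at most the degree of its node. Hence
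$$KA_\ell\le xA_\ell+2\deg\le x\le K .$$
Also $K\ge\deg$ and $\|K\|_1=O(LN)$. Run Algorithm 1 on $A_\ell$ with $H=V$ and the ranked rule. By Lemma 4 the output is balanced. Lemma 6 then gives a circuit $\widehat G$ of depth $O(h^3)$ with $\|\widehat G-G_\ell\|\le N^{-c'}$, for any constant $c'$ we choose.

*Joining $p$ blocks.* Let $E=A_{p\ell}-A_\ell$. A path of $A_{p\ell}$ uses fewer than $p$ edges of $E$, so
$$G_{p\ell}=\sum_{i=0}^{p-1}G_\ell(EG_\ell)^i .$$
Substituting $\widehat G$ for $G_\ell$ changes this matrix by at most $p^2(L+2)^pN^{-c'}=N^{o(1)-c'}$ in the norm $\|\cdot\|$. The result is a circuit of size $N^{1+O(\gamma)}$ and depth
$$O(ph^3)=O\big((\log N)^{2/5}\big)\le\sqrt{\log N}.$$
Evaluate it on $b$ by Lemma 9, in $O(\log\log N)$ rounds. In the last stage, evaluate it on $s$ as well.

Since $h=\Omega(\log\log N)$, there are $O(h/\log\log N)$ stages of $O(h)$ rounds each. The memory is $N^{1+O(\gamma)}$, and we rescale $\gamma$. ∎

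**Theorem 2.** *Fix $\gamma,\delta,c>0$, and let $\alpha\ge2^{-(\log n)^{1/11}}$. For every weighted directed graph and every personalization distribution, given with $O(\log n)$-bit numbers, a deterministic algorithm computes $\pi$ to $\ell_1$ error $n^{-c}$ in*
$$O\Big(\log\log n+\frac{\log^2(1/\alpha)}{\log\log n}\Big)$$
*rounds. It uses $n^\delta$ words per machine and $O(m^{1+\gamma})$ words in total. For $\alpha\ge1/\mathrm{polylog}(n)$, the number of rounds is $O(\log\log n)$.*

*Proof.* Let $L=\lceil\alpha^{-1}\ln(4n^c/\alpha)\rceil$. The terms of (1) with $t>L$ have total mass at most $n^{-c}/4$.

Apply Theorem 1 with every $P_t=(1-\alpha)P$. Here $N=\Theta(mL)=m^{1+o(1)}$, so $\log N=\Theta(\log n)$ and $L$ is in the permitted range. Choose the constants of Theorem 1 so that the stated memory bounds hold and the total error is at most $n^{-c}/4$.

Adding the computed vectors gives (1) with error $n^{-c}/2$. The norm of (1) is at least 1, so normalizing at most doubles the error. The round bound follows from $\log L=O(\log(1/\alpha)+\log\log n)$. ∎

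One further sort gives a sparse output of the kind considered in [14]. Keeping the $t$ largest entries yields a $t$-sparse vector within $t^{-1/2}+n^{-c}$ of $\pi$ in $\ell_2$.

## 5 Lower Bound

The *one-versus-two-cycles conjecture* concerns machines with $n^\delta$ words, for fixed $\delta<1$, and polynomial total memory. It states that distinguishing one cycle of length $n$ from two cycles of length $n/2$ takes $\Omega(\log n)$ rounds, even with randomization (see [13, 17]).

**Theorem 3.** *Fix $\alpha\in(0,1)$. Under this conjecture, no algorithm with such memory computes personalized PageRank to $\ell_1$ error $n^{-4}$ in $o(\log\log n)$ rounds. This holds even for graphs of out-degree one, and for randomized algorithms that succeed with high probability.*

*Proof.* Given a union of cycles on $n$ nodes, let $U$ be the set of its $2n$ oriented edges, numbered $1,\dots,2n$. Let $\tau$ send each oriented edge to the next one in the same direction. The permutation $\tau$ has two or four cycles, and we must decide which. We shrink $U$ repeatedly while preserving the number of cycles.

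Mark each element independently with probability $\rho=(\log n)^{-1/2}$. Build a graph as follows.

- An unmarked element $v$ points to $\tau(v)$.
- A marked element points to a common sink, which has a loop.
- For each marked $u$, a new node $u^+$ points to $\tau(u)$.

Pad the graph to $4n+1$ nodes with isolated loops. Compute PageRank twice, first with $s(u^+)=1/(2n)^2$ and then with $s(u^+)=u/(2n)^2$. In both cases the remaining mass is placed on the sink.

Suppose that the nearest marked strict predecessor of $v$ is $u$, at distance $j$. Then $\pi(v)=\alpha(1-\alpha)^js(u^+)$. If there is no such predecessor, put $j=\infty$; then $\pi(v)=0$. Let $r=\Theta(\log n)$ be the largest integer with $(1-\alpha)^r\ge1/n$. The first computation tells $v$ whether $j\le r$, and in that case determines $j$. The second then determines $u$. Indeed, the values to be distinguished differ by $\Omega(n^{-3})$.

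Delete every unmarked element with $j<r$. A survivor with $j\le r$ has new predecessor $u$, and every other survivor keeps its old predecessor. No cycle disappears.

On a cycle of length at least $r$, an element survives with probability at most $\rho+(1-\rho)^{r-1}\le2\rho$. The expected number of survivors is therefore at most $2\rho|U|+4r$. After $O(\log n/\log\log n)$ repetitions it is $O(\log n)$. By Markov's inequality, the permutation then fits on one machine with high probability. A PageRank algorithm with $o(\log\log n)$ rounds would thus count the cycles in $o(\log n)$ rounds. ∎
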